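# Gaussian couplings for argmin processes: Exact exponents for split-sample LAD regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity arguments show that the least absolute deviation (LAD) estimator of a threshold effect, indexed by the point at which the sample is split, converges weakly to a Gaussian process. We find, up to logarithmic factors, the smallest uniform error with which the two processes can be coupled. We work under the null hypothesis of no threshold, with i.i.d. data, trimmed split points and an independent threshold variable. The covariates are bounded and include an intercept. The errors are independent of them and have a positive Lipschitz density near their median. The optimal error is $n^{-5/12}$ if one covariate has a bounded density, and no design allows a better exponent. For a regular design of dimension $s\le 1/2$ it is $n^{-(3-s)/(8-4s)}$. Thus the rate depends on the design and lies strictly between the Bahadur rate $n^{-1/4}$ and the Komlós–Major–Tusnády rate $n^{-1/2}$. The upper bound $n^{-3/8}$ extends to Lipschitz convex losses with sparse kinks, a smooth mean, and nonsingular Hessian and score covariance.

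*AMS subject classifications:* 60F17, 62E20.

*Keywords:* Argmin process; Bahadur representation; Convexity argument; Strong approximation; Threshold regression.

## 1. Introduction

In this paper, we ask how close an argmin process is to its Gaussian limit. Let $Z_1,\dots,Z_n$ be i.i.d., let $\rho(\theta,z)$ be convex in $\theta\in\mathbb R^d$, and let $\theta_0$ minimize the expected loss. Fix $\alpha\in(0,1/2)$. For $\tau\in[\alpha,1-\alpha]$ and $\lambda\in\{0,1\}$, put

$$\hat\theta^-(\tau)\in\arg\min_\theta\sum_{i\le n\tau}\rho(\theta,Z_i),\qquad \hat\theta^+(\tau)\in\arg\min_\theta\sum_{i>n\tau}\rho(\theta,Z_i),$$

$$X_n(\tau)=n^{1/2}\{(\hat\theta^-(\tau)-\theta_0)-\lambda(\hat\theta^+(\tau)-\theta_0)\}.$$

Under standard conditions $X_n$ converges weakly to a Gaussian process $X$. The problem is to find how small $\sup_\tau|X_n(\tau)-X(\tau)|$ can be made by constructing both processes on one probability space.

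The leading example is threshold regression [1,2]. If the data are sorted by an independent threshold variable, then $X_n$ with $\lambda=1$ is the estimated threshold effect under the null hypothesis, and the sup-Wald statistic is a functional of it. The same process occurs in tests for a change point. With $\lambda=0$ it is the recursive estimator. Kato [1] obtained the weak limit in the LAD case by extending the convexity arguments of Pollard [3] and Hjort and Pollard [4] to processes. Those arguments give no rate.

The usual route to a rate is to couple the linear term of the Bahadur representation. For LAD this stops at $n^{-1/4}$, the order of the remainder [5–7]. Earlier work shows that this barrier may or may not be real. When the index is the quantile level, the construction of Komlós, Major and Tusnády [8] yields a nearly $n^{-1/2}$ rate; see Csörgő and Révész [9] for one sample and Portnoy [10] for regression. When the index consists of both the quantile level and the sample size, Deheuvels [11] proved that approximation by a Kiefer process cannot improve the exponent $1/4$. He obtained better rates with non-Gaussian iterated processes [12]. We know of no published result that goes beyond $n^{-1/4}$ for split-sample regression processes.

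Our main result (Theorem 4) is the following. Consider LAD regression with bounded covariates, an intercept, and independent errors whose density is positive and Lipschitz near the median. Put

$$r_n(s)=n^{-(3-s)/(8-4s)},\qquad 0\le s\le 1/2.$$

If every ball of radius $h$ has design probability $O(h^s)$, some coupling has error at most $r_n(s)$, up to a power of $\log n$. If the support of the design is covered by $O(h^{-s})$ such balls, no coupling does better. The lower bound $r_n(1/2)=n^{-5/12}$ needs no covering condition. Hence one regressor with a bounded density gives the exact exponent $5/12$, finitely supported designs give $3/8$, and all intermediate values occur. For the pair $(\hat\theta^-,\hat\theta^+)$, in contrast, the exact exponent is $1/4$ (Proposition 1).

Here is an informal explanation. The Bahadur remainder is a centered random field evaluated along a Brownian path. That its centering should make it less harmful than its size suggests is noted in [10], where the observation is traced to Knight. Write $\nu=n^{1/2}$. Features of the field of width $h$ have height $(h/\nu)^{1/2}$, and a coupling can absorb them when the path does not reveal them. The path carries about $1/(\nu h^3)$ units of information on these features. Describing them takes about $\min(h^{-1-s},\nu)$ units, the second term arising because only about $\nu$ residuals are close to zero. Equating the two quantities gives $r_n(s)$.

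The proofs borrow a dyadic scheme in the spirit of [8], the superposition principle for continuity equations [13], Khas'minskii's moment argument [14], Zaitsev's coupling for sums [15], and the familiar device of resampling one coordinate.

Section 2 proves an upper and a lower bound for Brownian motion perturbed by an independent field. Section 3 applies them to argmin processes. Two technical arguments are placed in the Appendix.

We use the following notation. Throughout, $\nu=n^{1/2}$, $L=\log n$, $n$ is large, and $c,C$ are positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $U\prec a$ or $U=O_\prec(a)$ if $|U|\le L^Ca$ w.o.p. for some $C$, simultaneously for all values of any parameters. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is its supremum over the time index. The vector $G$ is standard normal in $\mathbb R^d$ and independent of everything else, and $\mathrm E_G$ integrates over $G$ only. Probability spaces are enlarged when necessary.

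## 2. Couplings for perturbed Brownian motion

### 2.1. Regular fields

Fix $T=[a,b]\subset(0,\infty)$ and $s\in[0,1/2]$, and put

$$h_*=\nu^{-1/(2-s)}\in[\nu^{-2/3},\nu^{-1/2}],\qquad r=r_n(s)=(h_*/\nu)^{1/2}.$$

For $p=(t,y)\in T\times\mathbb R^d$, let $Q(p,h)$ be the set of $(t',y')\in T\times\mathbb R^d$ with $|t'-t|\le h^2$ and $|y'-y|\le h$. A random field $V:T\times\mathbb R^d\to\mathbb R^d$ is called *regular* if

$$V(p)\prec\nu^{-1/2},\qquad V(p')-V(p)\prec(h/\nu)^{1/2}\quad(p'\in Q(p,h),\ h\ge1/\nu).\tag{1}$$

Let $V^h$ be the convolution of $V$ in $y$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $h$. For a regular field and $h\ge 1/\nu$, (1) gives

$$V^h-V\prec(h/\nu)^{1/2},\qquad \nabla_yV^h\prec(\nu h)^{-1/2},\tag{2}$$

$$|y-y'|\prec|\{y-V(t,y)\}-\{y'-V(t,y')\}|+1/\nu .\tag{3}$$

For $h=L^C/\nu$ with $C$ large, $V^h(t,\cdot)$ is a contraction w.o.p. Solving $y=w+V^h(t,y)$ therefore defines an *approximate inverse* $\Phi(t,w)$, which satisfies $\Phi=w+V(t,\Phi)+O_\prec(1/\nu)$.

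Our fields are sums. Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates with laws $P_i$. Let $D=T\times\{|y|\le L^4\}$. Let $\Pi$ be a smooth 1-Lipschitz map of $\mathbb R^d$ into $\{|y|\le L^4\}$ that is the identity on $\{|y|\le L^3\}$. Put

$$V(t,y)=\nu^{-1}\sum_{i=1}^n\{v_i(t,\Pi y,\omega_i)-\mathrm Ev_i(t,\Pi y,\omega_i)\}.\tag{4}$$

For $p\in D$ and $h\ge1/\nu$, let $\kappa_i(p,h,z)$ majorize the oscillation of $v_i(\cdot,z)$ on $Q(p,h)$. We assume that $v_i$ and $\kappa_i$ are measurable and bounded by a constant, and that

**(V1)** $\sum_i\mathrm E|v_i(p,\omega_i)|\prec\nu$ and $\sum_i\mathrm E\kappa_i(p,h,\omega_i)\prec\nu h$ for $p\in D$ and $h\ge1/\nu$.

**Lemma 1.** *Under* (V1), *the field* (4) *is regular.*

**Proof.** It suffices to treat the sum without $\Pi$ on $D$. Cover $D$ by polynomially many cylinders $Q(p,1/\nu)$. Bernstein's inequality gives (1) for all their centers and pairs of centers. The oscillation on one such cylinder is at most $\nu^{-1}\sum_i\{\kappa_i(p,1/\nu,\omega_i)+\mathrm E\kappa_i(p,1/\nu,\omega_i)\}$. This is $O_\prec(1/\nu)$, again by Bernstein's inequality. □

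### 2.2. Construction of a coupling

For a function $F\ge0$ on $D$, extended by zero, define

$$\|F\|_h=\sup_{t\in T}\sum_{k\ge1:\ t+kh^2\in T}\ \sup_{y\in\mathbb R^d}\mathrm E_GF(t+kh^2,\,y+2hk^{1/2}G).$$

Given $h$, write $\bar\kappa_i(p,z)=\kappa_i(p,2Lh,z)$ and

$$\Omega_h(p,p')=\sum_i\int\{\bar\kappa_i(p,z)+\mathrm E\bar\kappa_i(p,\omega_i)\}\{\bar\kappa_i(p',z)+\bar\kappa_i(p',\omega_i)\}\,P_i(dz).$$

This measures how many summands vary both near $p$ and near $p'$.

**Theorem 1.** *Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of $\omega$. Suppose* (V1) *holds and that, uniformly in $h_*\le h\le(b-a)^{1/2}$, $i$, $z$, $p\in D$ and all values of $\omega$,*

**(V2)** $\|\bar\kappa_i(\cdot,z)\|_h\prec1/h$;

**(V3)** $\|\Omega_h(p,\cdot)^2\|_h\prec(\nu h)^2\,\nu h_*$.

*If $Y(t)=W(t)+V(t,Y(t))+O_\prec(r)$ on $T$, then there is a standard Brownian motion $W'$ with $\|Y-W'\|\prec r$.*

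**Remark 1.** (V1) and (V2) imply $\Omega_h\prec\nu h$ and $\|\Omega_h(p,\cdot)\|_h\prec\nu$. Hence (V3) holds whenever $\Omega_h\prec(\nu h)^2h_*$. For $s=0$ it is automatic.

**Remark 2.** Suppose the assumptions hold conditionally on another random element, uniformly over a set of its values that has overwhelming probability. Then $W'$ can be taken independent of that element. Indeed, the proof couples a law on the space of continuous paths with Wiener measure. An optimal coupling for the cost $\min\{(\|y-w\|-L^Cr)_+,1\}$ can be chosen as a measurable function of that law ([16], Corollary 5.22).

**Proof of Theorem 1.** *Step 1: interpolation.* Let $\mathcal G$ be the set of $\omega$ on which the finitely many inequalities in the proof of Lemma 1 hold with a factor $L^{C_0}$, chosen so that $\omega\in\mathcal G$ w.o.p. Define $\mathcal G'$ in the same way with $2L^{C_0}$. Changing one coordinate moves each normalized sum by $O(1/\nu)$, so it leads from $\mathcal G$ into $\mathcal G'$.

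Put $h_m^2=2^{-m}(b-a)$ and let $T_m$ be the grid on $T$ with mesh $h_m^2$. Let $m_n$ be the largest $m$ with $h_m\ge L^Kh_*$, where $K$ is chosen in Step 3. For a path $y$, let $\mathcal V_m(y)$ be the linear interpolation of the values $V^{h_m}(t,y(t))$, $t\in T_m$. Put $\mathcal V_{-1}=0$. For $0\le m\le m_n$ and $0\le u\le1$, define

$$U=\mathcal V_m-\mathcal V_{m-1},\qquad \mathcal V=\mathcal V_{m-1}+uU,\qquad Y^{m,u}=W+\mathcal V(Y^{m,u}).$$

On $\mathcal G'$ the last equation has a unique solution, since by (2) the Lipschitz constant of $\mathcal V$ is $O_\prec((\nu h_m)^{-1/2})=o(1)$. Off $\mathcal G'$ put $Y^{m,u}=W$. Then $Y^{0,0}=W$ and $Y^{m,1}=Y^{m+1,0}$.

For given $m\ge1$, write $h=h_{m-1}$ and let $t_0<t_1<\cdots$ be the points of $T_{m-1}$. For $m=0$ use $h_0$ and $T_0$ instead. On $\mathcal G'$ and on each interval $[t_{j-1},t_j]$, (1) gives $\operatorname{osc}\mathcal V(y)\le(h+\operatorname{osc}y)/2$. Hence

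$$\operatorname{osc}Y^{m,u}\le2\operatorname{osc}W+h.\tag{5}$$

It follows that $Y^{m_n,1}$ satisfies the same approximate equation as $Y$, so $\|Y-Y^{m_n,1}\|\prec r$ by (3). There are $O(L)$ levels. By gluing, it suffices to couple the laws of $Y^{m,0}$ and $Y^{m,1}$ with error $O_\prec(r)$, uniformly in $m$.

It is enough to do so on $T_m$. Indeed, $Y^{m,u}$ is the linear interpolation of its grid values plus the Brownian bridges of $W$ between grid points, and these bridges are independent of the grid values. From now on $Y$ denotes $Y^{m,u}$ restricted to $T_m$.

*Step 2: reduction to a conditional mean.* Let $\dot Y=\partial Y/\partial u$ and $\beta_u(y)=\mathrm E[\dot Y\mid Y=y]$. The laws of $Y$, $0\le u\le1$, solve the continuity equation with the bounded velocity field $\beta_u$. The superposition principle ([13], Theorem 8.2.1) states that such a solution is the family of marginals of a random absolutely continuous curve $\tilde Y_u$ with $d\tilde Y_u/du=\beta_u(\tilde Y_u)$. We therefore need only show that $\mathrm E(\|\beta_u(Y)\|-L^Cr)_+$ is negligible, uniformly in $m$ and $u$.

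By (1), (2) and (5), $U(Y)\prec(h/\nu)^{1/2}$. Differentiating the equation for $Y$ gives

$$\dot Y-U(Y)\prec(\nu h)^{-1/2}(h/\nu)^{1/2}=1/\nu .$$

Let $|\chi|_1=\sum_{t\in T_m}|\chi(t)|$ be the norm dual to $\|\cdot\|$. We shall prove that

$$\mathrm E\langle\chi(Y),U(Y)\rangle\le L^Cr\,\mathrm E|\chi(Y)|_1+\text{negligible},\tag{6}$$

uniformly over measurable $\chi$ with $|\chi|_1\le1$. The required bound follows by taking $\chi(y)$ to be a norming functional of $\beta_u(y)$ when $\|\beta_u(y)\|>2L^Cr$, and zero otherwise.

*Step 3: the effect of one coordinate.* Fix $\omega\in\mathcal G'$. Call $\{t_0\}$ block $0$ and $T_m\cap(t_{j-1},t_j]$ block $j$, and put $p_j=(t_j,Y(t_j))$. On block $j\ge1$, $\mathcal V(y)$ depends only on $y(t_{j-1})$ and the values of $y$ on that block. Thus the blocks of $Y$ form a Markov chain. Its transition density is the Gaussian density of the increments of $y-\mathcal V(y)$, multiplied by a Jacobian $\det(I-\partial\mathcal V)$ of size at most $2d$.

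Given the chain up to $t_j$, the vector $Y(t_{j+k})$ is the preimage of $W(t_j)+hk^{1/2}G$ under a $1/2$-Lipschitz perturbation of the identity. Its density is therefore at most $3^d$ times a normal density with covariance $4kh^2I$. Hence $\sum_{k\ge1}F(p_{j+k})$ has conditional mean at most $3^d\|F\|_h$. Expanding powers and conditioning successively, as in [14], gives

$$\mathrm E\Big[\Big\{\sum_jF(p_j)\Big\}^l\,\Big|\,\omega\Big]\le l!\,(\sup F+3^d\|F\|_h)^l,\qquad l\ge1.$$

Consequently

$$\sum_jF(p_j)\prec\sup F+\|F\|_h.\tag{7}$$

Condition the initial law on $|Y(t_0)|\le L$, and condition the $j$th transition on $|Y(t)-Y(t_{j-1})|\le Lh$ throughout block $j$. Call the resulting law $\mathbb Q_\omega$. By (5), each conditioning removes a uniformly negligible probability. So (7) holds under $\mathbb Q_\omega$, and it suffices to prove (6) with $\mathbb Q_\omega$ as the conditional law of $Y$. Off $\mathcal G'$ we leave that law unchanged.

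Let $\omega'\in\mathcal G'$ arise from $\omega$ by replacing $\omega_i$ with $z$. Let $\varrho_j$ be the ratio of the $j$th transition densities of $\mathbb Q_{\omega'}$ and $\mathbb Q_\omega$, and put $\Lambda_j=\varrho_0\cdots\varrho_j$. If $j\ge1$ and $|Y(t_{j-1})|\le L^2$, define

$$k_j=\bar\kappa_i(p_{j-1},z)+\bar\kappa_i(p_{j-1},\omega_i).$$

Otherwise let $k_j=1$. With overwhelming probability the second case occurs only for $j=0$.

On block $j\ge1$, the map $\mathcal V$ is built from averages over $Q(p_{j-1},2Lh)$. The replacement therefore changes its increments by at most $Ck_j/\nu$. It changes $\partial\mathcal V$ by at most $Ck_j/(\nu h)$, because the gradient of the smoothing density integrates to zero. The Gaussian increments have variance of order $h^2$ and size at most $CLh$. The initial density is treated in the same way, with variance $a$. We obtain

$$|\varrho_j-1|\le e_j:=CLk_j/(\nu h)+n^{-2},\tag{8}$$

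where $n^{-2}$ accounts for the normalizing constants. The bound $e_j$ is predictable. By (7) and (V2),

$$\sum_je_j^2\prec\frac1{\nu^2h^3}\le L^{-3K}.$$

The power of $L$ hidden here does not depend on $K$. Choose $K$ so that $\sum_je_j^2\le L^{-3}$ w.o.p.

The $\varrho_j-1$ are martingale differences. By Azuma's inequality, applied up to the last time at which $\sum e_j^2\le L^{-3}$, their partial sums are at most $L^{-1/2}$ in absolute value w.o.p. Hence $1/2\le\Lambda_j\le2$ for all $j$, w.o.p. under $\mathbb Q_\omega$. By symmetry this is also true under $\mathbb Q_{\omega'}$.

Let $\Lambda^{i,z}$ be the final value of $(\Lambda_j)$, and let $\tilde\Lambda^{i,z}\le4$ be the final value after stopping when it first exceeds $2$. Then

$$\int|\Lambda^{i,z}-\tilde\Lambda^{i,z}|\,d\mathbb Q_\omega\le2\,\mathbb Q_{\omega'}(\max_j\Lambda_j>2),\tag{9}$$

which is negligible.

*Step 4: proof of* (6). Write $U(y)=\nu^{-1}\sum_i\psi_i(y,\omega_i)$, where $\psi_i$ is bounded and $\int\psi_i(y,z)P_i(dz)=0$. Resampling $\omega_i$ preserves the law of $\omega$. Therefore, up to a negligible error,

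$$\mathrm E\langle\chi(Y),\psi_i(Y,\omega_i)\rangle=\mathrm E\Big[I(\omega\in\mathcal G)\Big\langle\chi(Y),\int\psi_i(Y,z)(\Lambda^{i,z}-1)P_i(dz)\Big\rangle\Big].$$

In view of (9), it suffices to show that $M(Y)\prec r$ under $\mathbb Q_\omega$, uniformly in $\omega\in\mathcal G$, where

$$M(y)=\nu^{-1}\sum_i\int\psi_i(y,z)(\tilde\Lambda^{i,z}-1)P_i(dz).$$

Exceptional events do no harm, since $M$ is always $O(\nu)$.

If $m=0$, there are two blocks, $e_j\prec1/\nu$, and $\sum_i\int|\psi_i|\,dP_i\prec\nu$. Thus $M\prec1/\nu$.

Let $m\ge1$. Fix $t\in T_m\cap[t_{l-1},t_l]$ and a non-random $y$ with $|y(t_{l-1})|\le L^2$ that stays within $Lh$ of $y(t_{l-1})$ on block $l$. Put $p=(t_{l-1},y(t_{l-1}))$. Then $\psi_i(y,z)(t)$ is the centered difference of two averages of $v_i(\cdot,z)$ over $Q(p,2Lh)$, so

$$|\psi_i(y,z)(t)|\le\bar\kappa_i(p,z)+\mathrm E\bar\kappa_i(p,\omega_i).$$

Now $M(y)(t)$ is the final value of a martingale. By (8), its increment at $j=0$ is $O_\prec(1/\nu)$. The other increments have predictable bounds that are

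$$O_\prec\big(\nu^{-1}\{\Omega_h(p,p_{j-1})/(\nu h)+n^{-1}\}\big).$$

By (7), (V3) and $\Omega_h\prec\nu h$, the squares of these bounds sum to $O_\prec(h_*/\nu)=O_\prec(r^2)$. Azuma's inequality gives $M(y)(t)\prec r$.

Finally, $M(y)(t)$ is an $O(n)$-Lipschitz function of at most three values of $y$. A union bound over $t$ and over a net of mesh $n^{-2}$ for these values allows us to substitute $y=Y$. □

### 2.3. A lower bound for all couplings

The next theorem says that a perturbation cannot be absorbed if it produces a drift that has a short description.

**Theorem 2.** *Let $R$ be a regular field independent of a standard Brownian motion $W$, and let $Y(t)=W(t)+R(t,W(t))$. Put*

$$\Delta_h(t)=\mathrm E_GR(t+h^2,W(t)+hG)-R(t,W(t)).$$

*Suppose that, uniformly in $\nu^{-3/4}\le h\le h_*$,*

(i) *there is a non-random finite class $\mathcal F_h$ of measurable fields with $\log\#\mathcal F_h\prec h^{-1-s}$ and $\min_{F\in\mathcal F_h}\sup|R-F|\prec(h/\nu)^{1/2}$;*

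(ii) $\sup_{a\le t\le b-h^2}\mathrm P\{|\Delta_h(t)|\le(h/\nu)^{1/2}/L\}\to0$.

*Then there is a constant $C$ with the following property. For every standard Brownian motion $W'$ and every random vector $\zeta$ with $|\zeta|\le L$ w.o.p., whatever their joint law with $Y$,*

$$\mathrm P\Big\{\sup_{t\in T}|Y(t)-W'(t)-t\zeta|\ge L^{-C}r\Big\}\to1.$$

**Proof.** Let $h=L^{-K}h_*$, $h'=L^{-J}h$ and $\epsilon=(h/\nu)^{1/2}$. We choose first $J$ and then $K$. The powers of $L$ hidden in $\prec$ below depend on neither. Put $t_j=a+jh^2$ for $0\le j\le N=\lfloor(b-a)/h^2\rfloor$.

Let $F$ be the element of $\mathcal F_{h'}$ closest to $R$, and let $\tilde F=F^{h'}$. Then

$$\tilde F-R\prec L^{-J/2}\epsilon,\qquad\nabla_y\tilde F\prec L^{J/2}\epsilon/h,$$

and $\epsilon/h$ is polynomially small. Let $\Xi_t$ be the inverse of $w\mapsto w+\tilde F(t,w)$. Define

$$\Theta_F(t,y)=\mathrm E_G\tilde F(t+h^2,\Xi_t(y)+hG)-\tilde F(t,\Xi_t(y)),$$

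$$\mathcal T_F(y)=\sum_{j<N}\Theta_F(t_j,y(t_j))'\{y(t_{j+1})-y(t_j)\}.$$

By the regularity of $R$,

$$\Theta_F\prec\epsilon,\qquad\nabla_y\Theta_F\prec L^{J/2}\epsilon/h.\tag{10}$$

Since $\Xi_t(Y(t))-W(t)\prec L^{-J/2}\epsilon$, we also have $\Theta_F(t,Y(t))-\Delta_h(t)\prec L^{-J/2}\epsilon$.

Given $R$ and $W$ up to $t_j$, the increment $Y(t_{j+1})-Y(t_j)$ has mean $\Delta_h(t_j)$ and variance $O_\prec(h^2)$. So $\mathcal T_F(Y)$ equals

$$\sum_{j<N}|\Delta_h(t_j)|^2+O_\prec(L^{-J/2}N\epsilon^2)$$

plus a martingale whose variance given $R$ is $O_\prec(\epsilon^2)$. By (ii) and Markov's inequality, with probability tending to one at least half of the $|\Delta_h(t_j)|$ exceed $\epsilon/L$. Also $N\epsilon\ge c\nu^{1/4}$. For $J$ large we conclude that

$$\mathrm P\{\mathcal T_F(Y)\ge N\epsilon^2/(3L^2)\}\to1.\tag{11}$$

We may round $\zeta$ to a grid of mesh $1/n$. Put $Y'(t)=W'(t)+t\zeta$. Consider a fixed grid value of $\zeta$ and a fixed $F\in\mathcal F_{h'}$ for which $\Theta_F$ is defined and satisfies (10). Then $\mathcal T_F(Y')$ is a stochastic integral against $W'$ with integrand $O_\prec(\epsilon)$, plus a drift $O_\prec(\epsilon)$. The exponential martingale inequality and a union bound over $(F,\zeta)$ give, for the random pair as well,

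$$\frac{\mathcal T_F(Y')}{N\epsilon^2}\prec\frac{(h')^{-(1+s)/2}}{N\epsilon}\le CL^{J(1+s)/2}(\nu h^{2-s})^{1/2}=CL^{\{J(1+s)-K(2-s)\}/2}.$$

For $K$ large, the left side is at most $L^{-3}$ w.o.p.

On the other hand, (10) and $Y(t_{j+1})-Y(t_j)\prec h$ imply

$$\mathcal T_F(Y)-\mathcal T_F(Y')\prec L^{J/2}N\epsilon\,\|Y-Y'\|.$$

Comparison with (11) shows that $\|Y-Y'\|\ge L^{-C}\epsilon$ with probability tending to one. Since $\epsilon=L^{-K/2}r$, the theorem follows. □

## 3. Examples

### 3.1. Convex M-estimation on split samples

We return to the process $X_n$ of Section 1 and take $\theta_0=0$. The minimizers are arbitrary measurable selections, one for each split, and are set to zero if none exists. Let $g(\theta,z)$ be a measurable subgradient of $\rho(\cdot,z)$. Let $\mathrm{osc}(\theta,\delta,z)$ be the diameter of the set of all subgradients of $\rho(\cdot,z)$ at points within distance $\delta$ of $\theta$.

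**Assumption 1.**

(i) $\rho(\cdot,z)$ is convex and Lipschitz, with a constant that does not depend on $z$.

(ii) $\bar\rho(\theta)=\mathrm E[\rho(\theta,Z)-\rho(0,Z)]$ is minimized at $0$ and has a Lipschitz Hessian near $0$. The matrices $H=\nabla^2\bar\rho(0)$ and $\Sigma=\operatorname{Var}g(0,Z)$ are positive definite.

(iii) $\mathrm P\{\mathrm{osc}(0,\delta,Z)>C\delta^{1/2}\}\le C\delta$ for small $\delta$.

Condition (iii) says that kinks are sparse. It holds if, except with probability $O(\delta)$, the gradient is Lipschitz with a fixed constant on the ball of radius $2\delta$. With $\Gamma=H^{-1}\Sigma^{1/2}$ and $B$ a standard Brownian motion, the limit process has the law of

$$X(\tau)=-\Gamma\Big\{\frac{B(\tau)}\tau-\lambda\frac{B(1)-B(\tau)}{1-\tau}\Big\}.$$

**Theorem 3.** *Under Assumption 1, for $\lambda\in\{0,1\}$, there are couplings with $\|X_n-X\|\prec n^{-3/8}$.*

Convexity supplies (V1) and (V2) through the following lemma.

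**Lemma 2.** *Under Assumption 1, $\mathrm E\,\mathrm{osc}(\theta,\delta,Z)\le C\delta$ for $\theta$ near $0$, and $\mathrm E_G\,\mathrm{osc}(\theta+\sigma G,\delta,z)\le C\delta/\sigma$ for all $\theta,z$ and $\delta,\sigma>0$.*

**Proof.** The function $\phi(u)=\rho(\theta+u,z)-\rho(\theta,z)-g(\theta,z)'u$ is convex and nonnegative. For $|u|\le2\delta$, the value $\phi(u)$ is at most the average of $\phi$ over the ball of radius $\delta$ about $u$, hence at most $C\,\mathrm E_G\phi(\delta G)$. Subgradients of $\phi$ on $\{|u|\le\delta\}$ have norm at most $\delta^{-1}\sup_{|u|\le2\delta}\phi(u)$. Thus

$$\mathrm{osc}(\theta,\delta,z)\le C\delta^{-1}\{\mathrm E_G\rho(\theta+\delta G,z)-\rho(\theta,z)\}.$$

Averaging over $Z$ gives the first claim, because $\bar\rho$ is globally Lipschitz and has a bounded Hessian near $0$. Replacing $\theta$ by an independent $N(\theta,\sigma^2I)$ vector and averaging bounds the right side by $C\delta^{-1}\{(\sigma^2+\delta^2)^{1/2}-\sigma\}\le C\delta/\sigma$. □

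We next separate a Brownian motion from the observations that produce the Bahadur remainder. Let $A$ be a set with $\mathrm P(Z\in A)\prec1/\nu$ such that $\mathrm{osc}(0,L^2/\nu,z)\le\gamma_n$ for $z\notin A$. Let $\omega_i=Z_i$ if $Z_i\in A$, and let $\omega_i$ be a dummy symbol otherwise. Put $g_A(\theta,z)=g(\theta,z)I(z\in A)$ and

$$S^-(\tau,\theta)=\nu^{-1}\sum_{i\le n\tau}\{g_A(\theta,Z_i)-\mathrm Eg_A(\theta,Z)\}.$$

Define $S^+$ in the same way, summing over $i>n\tau$. The next lemma is proved in Appendix A.1.

**Lemma 3.** *Under Assumption 1, $|\hat\theta^\pm(\tau)|\le L^2/\nu$ w.o.p. There is a standard Brownian motion $B$, independent of $\omega$, such that with $e_n=1/\nu+(\gamma_n/\nu)^{1/2}$,*

$$\begin{aligned}\tau\nu H\hat\theta^-(\tau)+\Sigma^{1/2}B(\tau)+S^-(\tau,\hat\theta^-(\tau))&\prec e_n,\\ (1-\tau)\nu H\hat\theta^+(\tau)+\Sigma^{1/2}\{B(1)-B(\tau)\}+S^+(\tau,\hat\theta^+(\tau))&\prec e_n.\end{aligned}\tag{12}$$

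Put $t=\tau/(1-\tau)$ and let $T$ be the range of $t$. Let $\xi=B(1)$ and $W(t)=(1+t)\{B(\tau)-\tau\xi\}$. Then $W$ is a standard Brownian motion independent of $(\xi,\omega)$. Define

$$\theta^-(t,y)=-\Gamma(\xi+y/t)/\nu,\qquad\theta^+(t,y)=-\Gamma(\xi-y)/\nu,$$

$$V^\pm(t,y)=\mp(1+t)\Sigma^{-1/2}S^\pm(\tau,\theta^\pm(t,\Pi y)),$$

and define $Y^\pm$ by $\hat\theta^\pm(\tau)=\theta^\pm(t,Y^\pm(t))$. Then (12) becomes

$$Y^\pm(t)=W(t)+V^\pm(t,Y^\pm(t))+O_\prec(e_n).\tag{13}$$

With the weights $w^-=1/(1+\lambda t)$ and $w^+=1-w^-$, we have

$$X_n(\tau)=-\Gamma\{(1-\lambda)\xi+(\lambda+1/t)Y(t)\},\qquad Y=w^-Y^-+w^+Y^+.\tag{14}$$

Replacing $Y$ in (14) by any standard Brownian motion independent of $\xi$ gives a copy of $X$.

Condition on $\xi$, with $|\xi|\le L$. The fields $V^\pm$ have the form (4), with summands that we call $v_i^\pm$. Put $\mathsf t_i=i/(n-i)$. For $|y|\le2L^4$ and $C$ large, the oscillations of both $v_i^\pm$ and $w^\pm v_i^\pm$ are majorized by

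$$\kappa_i^\pm(p,h,z)=CI(z\in A)\big\{\mathrm{osc}(\theta^\pm(p),CL^4h/\nu,z)+I(|t-\mathsf t_i|\le h^2)+\min(h^2,1)\big\}.\tag{15}$$

The first bound of Lemma 2 and $\mathrm P(Z\in A)\prec 1/\nu$ give (V1), so $V^\pm$ are regular. The vector $\theta^\pm(t,y+\sigma G)$ is normal with covariance comparable to $(\sigma/\nu)^2I$, so its density is dominated by a constant multiple of an isotropic one of that scale. By the second bound of Lemma 2, the first term of (15) contributes $O_\prec(\sum_{k\le C/h^2}k^{-1/2})=O_\prec(1/h)$ to the seminorm in (V2). The other terms contribute $O_\prec(1)$. Thus (V2) holds.

**Proof of Theorem 3.** By Assumption 1(iii), we can choose $A$ with $\gamma_n\prec\nu^{-1/2}$, so that $e_n\prec\nu^{-3/4}$. Put $V=\sum_\pm w^\pm V^\pm$. By (13), $Y^\pm-Y\prec\nu^{-1/2}$. Regularity then gives

$$Y(t)=W(t)+V(t,Y(t))+O_\prec(\nu^{-3/4}).$$

Apply Theorem 1 with $s=0$, conditionally on $\xi$, and use Remarks 1 and 2 and (14). □

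### 3.2. LAD threshold regression

Consider the model $y_i=x_i'\beta^{(1)}+I(q_i\le\gamma)x_i'\beta^{(2)}+\varepsilon_i$ under the null hypothesis $\beta^{(2)}=0$. We assume that $q_i=i$, or that the $q_i$ are i.i.d., continuous and independent of the pairs $Z_i=(x_i,\varepsilon_i)$. This is more restrictive than [1], where $q_i$ may depend on $x_i$.

After sorting by $q_i$, the $Z_i$ are still i.i.d. Center the parameter at $\beta^{(1)}$ and take $\rho(\theta,z)=|\varepsilon-x'\theta|/2$ and $g(\theta,z)=x\{I(\varepsilon\le x'\theta)-1/2\}$. Then $X_n(\tau)$ with $\lambda=1$ is $n^{1/2}\hat\beta^{(2)}(\gamma)$ at the $\lfloor n\tau\rfloor$th order statistic $\gamma$ of the $q_i$.

**Assumption 2.**

(i) The $x_i$ are bounded, their first coordinate is $1$, and $\mathrm E[x_ix_i']$ is positive definite.

(ii) $\varepsilon_i$ is independent of $x_i$, has median $0$, and has a positive Lipschitz density $f$ near $0$.

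Assumption 1 then holds with $H=f(0)\mathrm E[x_ix_i']$ and $\Sigma=\mathrm E[x_ix_i']/4$.

**Theorem 4.** *Let Assumption 2 hold, and let $\lambda\in\{0,1\}$ and $s\in[0,1/2]$.*

(a) *If $\mathrm P(|x_i-x|\le h)\le Ch^s$ for all $x$ and $h>0$, then there are couplings with $\|X_n-X\|\prec r_n(s)$.*

(b) *Suppose that $s=1/2$, or that for every $h\le1$ the support of $x_i$ can be covered by $Ch^{-s}$ balls of radius $h$. Then there is $C'$ such that every sequence of couplings satisfies*

$$\mathrm P\{\|X_n-X\|\ge L^{-C'}r_n(s)\}\to1.$$

For the proof take $A=\{|\varepsilon|\le L^5/\nu\}$, so that $\gamma_n=0$ and $e_n=1/\nu$. We split the fields into a coarse and a fine part. Given $\eta\in[1/\nu,1]$, divide $[-L^5/\nu,L^5/\nu]$ into equal cells of length between $\eta/\nu$ and $2\eta/\nu$. If $Z_i\in A$, let $\mathsf c_i$ consist of $x_i$ and the cell containing $\varepsilon_i$. Otherwise let $\mathsf c_i$ be the dummy symbol. Given $\mathsf c=(\mathsf c_i)$, the $\omega_i$ are independent, and the density of $\varepsilon_i$ on its cell is of exact order $\nu/\eta$. Put

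$$V_{\rm c}^\pm=\mathrm E[V^\pm\mid\xi,\mathsf c],\qquad V_{\rm f}^\pm=V^\pm-V_{\rm c}^\pm,\qquad b_i^\pm(p,h)=\mathrm E[\kappa_i^\pm(p,h,Z_i)\mid\xi,\mathsf c_i].$$

Given $\xi$, the fields $V_{\rm c}^\pm$ have the form (4), with environment $\mathsf c$ and majorants $b_i^\pm$. They inherit (V1) and (V2) by averaging. So all four fields are regular. Moreover,

$$V_{\rm f}^\pm\prec(\eta/\nu)^{1/2},\qquad V_{\rm c}^\pm(t,y)-V_{\rm c}^\pm(t,y')\prec(\nu\eta)^{-1/2}|y-y'|+1/\nu.\tag{16}$$

Indeed, a summand of $\nu V_{\rm f}^\pm(p)$ vanishes unless the fitted value $x_i'\theta^\pm$ lies in the cell of $\varepsilon_i$, which has probability $O(\eta/\nu)$. A summand of $\nu\{V_{\rm c}^\pm(t,y)-V_{\rm c}^\pm(t,y')\}$ is $O(|y-y'|/\eta)$, with mean absolute value $O(|y-y'|/\nu)$. Bernstein's inequality gives (16) on a polynomial net, and regularity extends it to all points.

**Proof of Theorem 4(a).** Take $\eta=\nu^{-1/3}$ and note that $r\ge\nu^{-5/6}$. We apply Theorem 1 twice.

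*The fine part.* Put

$$\tilde Y=W+\sum_\pm w^\pm V_{\rm f}^\pm(t,Y^\pm),\qquad\Psi^\pm(t,y)=y+(V_{\rm c}^\pm)^\eta(t,y).$$

By (1), (2), (13) and (16), $Y^\pm-\Psi^\pm(t,\tilde Y)\prec\nu^{-2/3}$. Regularity of $V_{\rm f}^\pm$ gives

$$\tilde Y=W+\sum_\pm w^\pm V_{\rm f}^\pm(t,\Psi^\pm(t,\tilde Y))+O_\prec(\nu^{-5/6}).$$

Conditionally on $(\xi,\mathsf c)$, this is the equation of Theorem 1, with summands $\sum_\pm w^\pm v_i^\pm(t,\Psi^\pm(t,y),z)$. Write $p^\pm=(t,\Psi^\pm(p))$. By regularity, $p\mapsto p^\pm$ sends $Q(p,h)$ into $Q(p^\pm,L^Ch)$. We may therefore take $\kappa_i(p,h,z)=\sum_\pm\kappa_i^\pm(p^\pm,L^Ch,z)$.

We claim that, uniformly in $p$, $h\ge1/\nu$ and $x$ in the support of the design,

$$\sum_ib_i^\pm(p,h)\prec\nu h,\qquad\sum_i\frac{b_i^\pm(p,h)}{h+|x_i-x|}\prec\nu h^s+\frac1h.\tag{17}$$

Given $\xi$, the $b_i^\pm$ are bounded and independent, and

$$\mathrm E[b_i^\pm\mid\xi,x_i]\prec\nu^{-1}\{h+I(|t-\mathsf t_i|\le h^2)\}.$$

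The design condition gives $\mathrm E(h+|x_i-x|)^{-1}\le Ch^{s-1}$. So (17) follows from Bernstein's inequality at fixed arguments. Polynomial nets suffice for uniformity, because (15) increases with $h$ and $\kappa_i^\pm(p,h,z)\le\kappa_i^\pm(p',2h,z)$ for $p\in Q(p',h)$. The first bound in (17) and $\#\{i:Z_i\in A\}\prec\nu$ give the conditional version of (V1).

For $p'=(t',y')$ and $z=(x_i,\varepsilon)$, we have $\bar\kappa_i(p',z)\le C(k_i^-+k_i^++k_i^0)$, where

$$k_i^\pm(p',z)=I\{|\varepsilon-x_i'\theta^\pm(t',\Psi^\pm(p'))|\le L^Ch/\nu\},\qquad k_i^0(p',z)=I(|t'-\mathsf t_i|\le L^Ch^2)+L^Ch^2.$$

For each of the three types $\bullet\in\{-,+,0\}$, and all values of the two errors,

$$\|k_i^\bullet(\cdot,z)\,k_j^\bullet(\cdot,z')\|_h\prec(h+|x_i-x_j|)^{-1}.\tag{18}$$

For type $0$ the left side is $O_\prec(1)$. For the other types, the product requires $\Psi^\pm(p')$ to lie in two slabs of width $O_\prec(h)$ with normals $\Gamma'x_i$ and $\Gamma'x_j$. By Assumption 2(i), the sine of the angle between these normals is at least $c|x_i-x_j|$. By (2), $\Psi^\pm(t',\cdot)$ is a $1/2$-Lipschitz perturbation of the identity. Hence the density of $\Psi^\pm(t',y+2hk^{1/2}G)$ is at most a constant times a normal density with covariance $16kh^2I$. The probability of the two slabs is thus

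$$O_\prec\big(\min\{k^{-1/2},\,k^{-1}|x_i-x_j|^{-1}\}\big).$$

Summing over $k\le C/h^2$ proves (18). The estimate for a single slab gives (V2).

Now split the second factor of $\Omega_h$ into the three types, and bound $\Omega_h^2$ by a constant times the sum of the three squares. Write $\bar b_i=\mathrm E[\bar\kappa_i(p,Z_i)\mid\xi,\mathsf c]$. Expanding each square and using (18) and (17), we get

$$\|\Omega_h(p,\cdot)^2\|_h\prec\sum_{i,j}\frac{\bar b_i\bar b_j}{h+|x_i-x_j|}\prec(\nu h)^2\Big(h^{s-1}+\frac1{\nu h^2}\Big).$$

For $h\ge h_*$, both terms in parentheses are at most $\nu h_*$, because $h_*^{2-s}=1/\nu$ and $h_*\ge\nu^{-2/3}$. This is (V3). By Theorem 1 and Remark 2, $\tilde Y-W_1\prec r$ for a standard Brownian motion $W_1$ independent of $(\xi,\mathsf c)$.

*The coarse part.* By (13), (16) and $Y^\pm-Y\prec\nu^{-1/2}$,

$$Y=\tilde Y+\sum_\pm w^\pm V_{\rm c}^\pm(t,Y^\pm)+O_\prec(1/\nu)=W_1+\sum_\pm w^\pm V_{\rm c}^\pm(t,Y)+O_\prec(r).$$

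Condition on $\xi$ and use $\mathsf c$ as the environment. Only (V3) remains to be checked. For every value of $\mathsf c_i$ we have $b_i^\pm\prec h/\eta+I(|t-\mathsf t_i|\le h^2)$. Also $\mathrm Eb_i^\pm\prec1/\nu$. Hence

$$\Omega_h\prec\nu h\cdot h/\eta+nh^2/\nu\prec\nu^{4/3}h^2\le(\nu h)^2h_*.$$

By Remark 1, Theorem 1 applies. It gives a standard Brownian motion $W'$, independent of $\xi$, with $Y-W'\prec r$. Now use (14). □

**Proof of Theorem 4(b).** Let $\Phi^\pm$ be the approximate inverses associated with $V^\pm$, and put

$$R(t,w)=\sum_\pm w^\pm V^\pm(t,\Phi^\pm(t,w)).$$

This field is a function of $(\xi,\omega)$, so it is independent of $W$. By (1) and (3), $\Phi^\pm$ has oscillation $O_\prec(h)$ on $Q(p,h)$ for $h\ge1/\nu$. Hence $R$ is regular. By (3) and (13), $Y=W+R(t,W)+O_\prec(1/\nu)$. Conditions (i) and (ii) of Theorem 2 are verified in Appendix A.2.

Given any coupling of $X_n$ and $X$, enlarge the space so that it carries the objects above, and so that $X$ has the form (14) with some $(\xi',W')$ in place of $(\xi,Y)$. Here $\xi'$ is standard normal and $W'$ is a standard Brownian motion. Then

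$$X_n(\tau)-X(\tau)=-(\lambda+1/t)\,\Gamma\{Y(t)-W'(t)-t\zeta\},\qquad\zeta=(1-\lambda)(\xi'-\xi).$$

Since $|\zeta|\le L$ w.o.p., Theorem 2 applies. □

**Corollary 1.** *Under Assumption 2, the optimal coupling error is, up to powers of $\log n$:*

- *$n^{-5/12}$ if some covariate has a bounded density;*
- *$n^{-3/8}$ if the design has finite support;*
- *$r_n(s)$ if $x_i=(1,u_i)'$ and $u_i$ has the natural distribution on a self-similar Cantor set of dimension $s\in(0,1/2)$.*

In the three cases, both design conditions of Theorem 4 hold with the values $1/2$, $0$ and $s$, respectively.

### 3.3. The sup-Wald test and the full coefficient process

For $\lambda=1$, the Wald statistic based on the true asymptotic covariance is $\mathcal W_n(\tau)=\tau(1-\tau)|\Gamma^{-1}X_n(\tau)|^2$.

**Corollary 2.** *Under the conditions of Theorem 4(a),*

$$\sup_u\Big|\mathrm P\Big\{\sup_\tau\mathcal W_n(\tau)\le u\Big\}-\mathrm P\Big\{\sup_\tau\frac{|B(\tau)-\tau B(1)|^2}{\tau(1-\tau)}\le u\Big\}\Big|\le L^Cr_n(s).$$

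*Under Assumption 1 alone, the same holds with $s=0$.*

**Proof.** The square root of the limit statistic is the supremum $\mathcal S$ of a separable centered Gaussian process with unit variances, indexed by $\tau$ and a unit vector. For such a supremum, $\mathrm P(|\mathcal S-u|\le\delta)\le4\delta(\mathrm E\mathcal S+1)$ for all $u$ and $\delta>0$ ([17], Theorem 2.1). Combine this with Theorem 4(a) or Theorem 3. □

We do not claim that this rate is optimal for the test. The lower bounds concern the whole process. The next result shows that the improvement over $n^{-1/4}$ is lost if both subsample estimators are retained.

**Proposition 1.** *Under Assumption 2, the process $n^{1/2}(\hat\theta^-,\hat\theta^+)$ can be coupled with its Gaussian limit with uniform error $O_\prec(n^{-1/4})$. For every sequence of couplings and every $a_n\to0$, the error exceeds $a_nn^{-1/4}$ with probability tending to one.*

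**Proof.** The upper bound follows from (13) and (1).

For the limit pair, the combination with weights $\tau$ and $1-\tau$ is constant in $\tau$. For the estimators, (12) and regularity show that it equals

$$-\Gamma\xi-H^{-1}\sum_\pm S^\pm(\tau,\theta^\pm(t,W(t)))+O_\prec(\nu^{-3/4}).$$

Consider the difference between the first coordinates of $\nu\sum_\pm S^\pm$ at $\tau=\alpha$ and $\tau=1-\alpha$. Given $B$, it is a sum of independent bounded terms. Let $\theta_1,\theta_2$ be the values of $-\Gamma B(\tau)/(\tau\nu)$ at these two points. For $B$ in a set of overwhelming probability, the terms with $i\le n\alpha$ are the centered versions of $I(\varepsilon_i\le x_i'\theta_1)-I(\varepsilon_i\le x_i'\theta_2)$, and their total variance is at least $cn|\theta_1-\theta_2|$.

The vector $\nu(\theta_1-\theta_2)$ has a fixed nondegenerate normal law. By the Berry–Esseen theorem, the probability that the difference is at most $Ca_n\nu^{1/2}+L^C\nu^{1/4}$ in absolute value tends to zero. □

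## Appendix

### A.1. Proof of Lemma 3

Take a net of mesh $1/n$ in the ball $|\theta|\le L^2/\nu$. By Lemma 2 and Bernstein's inequality, $\sum_i\mathrm{osc}(\theta,1/n,Z_i)\prec1$ on the net. So any sum of subgradients at a point of the ball is within $O_\prec(1)$ of the corresponding sum of the $g(\theta,Z_i)$ at the nearest net point.

Hoeffding's inequality gives $|\sum_{i\le k}g(\theta,Z_i)-k\nabla\bar\rho(\theta)|\le\nu L$ on the net w.o.p., and $k\nabla\bar\rho(\theta)=kH\theta+O(L^4)$. For $k\ge\lfloor n\alpha\rfloor$, every subgradient of the objective function on the boundary sphere therefore points strictly outward. By convexity, minimizers exist and all lie in the ball. Zero is a sum of subgradients at a minimizer, so

$$\sum_{i\le n\tau}g(\hat\theta^-(\tau),Z_i)\prec1.$$

The same argument applies to $\hat\theta^+$.

The variables $\{g(\theta,Z_i)-g(0,Z_i)\}I(Z_i\notin A)$ have second moment $O_\prec(\gamma_n/\nu)$ by Lemma 2. By Bernstein's inequality and the net, their centered partial sums are $O_\prec(\nu e_n)$. It remains to approximate the centered partial sums of $g(0,Z_i)I(Z_i\notin A)$ by $\nu\Sigma^{1/2}B(k/n)$, with error $O_\prec(1)$ and with $B$ independent of $\omega$.

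Let $\pi=\mathrm P(Z\in A)$ and $N_k=\#\{i\le k:Z_i\in A\}$. Generate $\omega$ first. Then fill the remaining positions in order from an independent i.i.d. sequence $Z_j^\circ$ with law $\mathrm P(\cdot\mid A^c)$. The vector $g(0,Z_j^\circ)$ has mean $\mu=O(\pi)$ and covariance $\Sigma+O(\pi)$. The partial sum in question equals

$$\sum_{j\le k-N_k}\{g(0,Z_j^\circ)-\mu\}-\mu(N_k-k\pi),$$

and the last term is $O_\prec(1)$.

We use the following case of Zaitsev's theorem [15]. The first $n$ partial sums of bounded, centered i.i.d. vectors with identity covariance can be coupled with a standard Brownian motion so that the maximal error exceeds $C(\log n+x)$ with probability at most $e^{-x}$. Here $C$ depends only on the bound and the dimension. It follows that our sum is $\Sigma^{1/2}B_0(k-N_k)+O_\prec(1)$, with $B_0$ a standard Brownian motion independent of $\omega$.

Finally we remove the time change. Divide $[0,n]$ at integers into blocks with lengths of order $\nu$. Each block contains $O_\prec(1)$ indices with $Z_i\in A$. Let $\vartheta$ be the piecewise linear function equal to $k-N_k$ at the division points. Then

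$$\vartheta(k)-(k-N_k)\prec1,\qquad\vartheta'-1\prec1/\nu.$$

Define $B_1$ by $B_0(\vartheta(u))=\int_0^u(\vartheta')^{1/2}\,dB_1$. On the negligible event that some slope is below $1/2$, put $B_1=B_0$. Given $\omega$, the process $B_1$ is a standard Brownian motion, so it is independent of $\omega$. The Gaussian martingale $B_0\circ\vartheta-B_1$ has total variance $O_\prec(n\nu^{-2})=O_\prec(1)$. Together with the modulus of continuity of $B_0$, this gives $B_0(k-N_k)-B_1(k)\prec1$. Take $B(\tau)=B_1(n\tau)/\nu$. □

### A.2. The conditions of Theorem 2 for LAD regression

Let $\nu^{-3/4}\le h\le h_*$ and $\epsilon=(h/\nu)^{1/2}$.

*Condition* (i). Partition the support of the design into $N$ sets of diameter at most $2h$, and let $\bar x_i$ be a fixed representative of the set containing $x_i$. We can take $N\le Ch^{-d}$ in all cases, and $N\le Ch^{-s}$ under the covering condition.

Record $\xi$ to precision $1/n$. For each dyadic interval $\mathcal I\subset(0,1]$ of length $|\mathcal I|\ge h$, each representative $\bar x$, and each multiple $u$ of $h/|\mathcal I|$ with $|u|\le2L^5$, also record

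$$\#\{i:\ i/n\in\mathcal I,\ Z_i\in A,\ \bar x_i=\bar x,\ \nu\varepsilon_i\le u\}.$$

There are $O_\prec(N/h)$ such counts, each at most $n$. They are also determined by the $O_\prec(\nu)$ triples $(i,\bar x_i,\lceil\nu\varepsilon_i/h\rceil)$ with $Z_i\in A$. So w.o.p. the record lies in a fixed set of log-cardinality $O_\prec(\min(N/h,\nu))$. This is $O_\prec(h^{-1-s})$ under the covering condition. The same is true for $s=1/2$, since then $\nu\le h^{-3/2}$.

Fix $\tau$ and $\theta=O(L^4/\nu)$. Write $(0,\tau]$ as a disjoint union of $O(L)$ of the dyadic intervals and a remainder of length at most $2h$. In the sum $\nu S^-(\tau,\theta)$, make three changes:

- drop the indices in the remainder;
- replace $x_i$ by $\bar x_i$;
- for $i/n\in\mathcal I$, round $\nu\bar x_i'\theta$ to a multiple of $h/|\mathcal I|$.

The resulting centered sum is a function of the record. Its difference from $\nu S^-(\tau,\theta)$ is a centered sum of independent bounded terms. The three changes contribute variances $O_\prec(\nu h)$, $O_\prec(\nu h)$ and $O(\sum_{\mathcal I}n|\mathcal I|\cdot h/(\nu|\mathcal I|))=O_\prec(\nu h)$.

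By Bernstein's inequality, the record determines $S^-$ up to $O_\prec(\epsilon)$ on a net of mesh $1/n$. As in Appendix A.1, moving $\theta$ by $O(1/n)$ changes $S^-$ by $O_\prec(1/\nu)$. The same holds for $S^+$.

Thus, within an event of overwhelming probability, any two realizations with the same record have fields $V^\pm$ within $O_\prec(\epsilon)$ of each other. By (1) and (3), so do their fields $R$. Choosing one such realization for each record gives $\mathcal F_h$.

*Condition* (ii). Use the cells of Section 3.2 with $\eta=h$, and fix $t$. Let $y^\pm$ be the approximate inverse for $V_{\rm c}^\pm$, evaluated at $(t,W(t))$. It is a function of $(\xi,\mathsf c,W)$. By (1), (3) and (16), for $|G|\le L$,

$$\Phi^\pm(t,W(t))-y^\pm\prec\epsilon,\qquad\Phi^\pm(t+h^2,W(t)+hG)-y^\pm-hG\prec\epsilon.$$

Since $(\epsilon/\nu)^{1/2}=\epsilon(\nu h)^{-1/4}$ and the weights change by $O(h^2)$, regularity yields

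$$\Delta_h(t)=\sum_\pm w^\pm(t)\{\mathrm E_GV^\pm(t+h^2,y^\pm+hG)-V^\pm(t,y^\pm)\}+O_\prec(\epsilon(\nu h)^{-1/4}).\tag{19}$$

The error is $o(\epsilon/L)$ w.o.p. Removing $\Pi$ from the main term has a negligible effect.

Condition on $(\xi,\mathsf c,W)$. The first coordinate of $\nu\Sigma^{1/2}$ times the main term is then a sum of independent bounded functions of the $\varepsilon_i$. Put $u_i=x_i'\theta^-(t,y^-)$, and consider the indices $i\le n\alpha$ whose cell lies within distance $h/\nu$ of $u_i$. There are at least $c\nu h$ of them w.o.p. This follows from the binomial lower tail bound for $\#\{i\le n\alpha:|\varepsilon_i-x_i'\theta|\le h/(2\nu)\}$, applied on a net of values of $\theta$.

Up to an additive constant, the term with such an index is

$$w^-(t)\big[(1+t+h^2)\,\mathrm P_G\{\varepsilon_i\le x_i'\theta^-(t+h^2,y^-+hG)\}-(1+t)I(\varepsilon_i\le u_i)\big].$$

Under $\mathrm P_G$, the variable $x_i'\theta^-(t+h^2,y^-+hG)$ is normal, with mean $u_i+o(h/\nu)$ and standard deviation of exact order $h/\nu$. As a function of $\varepsilon_i$, the displayed term therefore has slope at most $-c\nu/h$ on the cell, apart from a possible jump at $u_i$. One side of $u_i$ contains at least half of the cell. Hence the conditional variance of the term is at least a positive constant.

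Condition also on the errors with other indices. By the Berry–Esseen theorem, the sum falls in any given interval of length $C(\nu h)^{1/2}/L$ with probability $O(1/L+(\nu h)^{-1/2})$. Since $\nu\epsilon=(\nu h)^{1/2}$, this and (19) prove (ii), uniformly in $t$ and $h$. □
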